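# The KL–χ² Spectrum of Two-Temperature Regression at Every Group Size and Baseline Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-temperature regression fits log-probability ratios at an update temperature $\beta$ to rewards centered by a soft baseline at temperature $b$. When the baseline is exact and $b\ge\beta$, its optimum is known to maximize a mixed KL–χ² objective, with a coefficient below $1/4$ for rewards in $[0,1]$. We remove both assumptions and treat every $b>0$, with the baseline computed from a group of $n\ge2$ rollouts. The spectrum of mixed objectives then starts at a critical temperature $b^*$, and below $b^*$ the correspondence fails. For small $\beta$, with an explicit threshold, we determine exactly the interval of critical temperatures produced by rewards in $[0,1]$. As $\beta\downarrow0$, its endpoints are asymptotic to $\beta/((n-1)\log\frac n{n-1})$ and $\beta\log_n\frac{n-1}\beta$. For all $\beta$, we obtain the lower endpoint exactly and the distance of the upper endpoint from $\beta$ within a factor of three. We also replace the ceiling $1/4$ by optimal ceilings at each pair of temperatures. In particular, the coefficient never exceeds $(b-\beta)/e$, whatever the reward scale.

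## 1 Introduction

In reinforcement learning with verifiable rewards (RLVR), a KL-regularized policy mirror descent step can be written as a regression of log-ratios on centered rewards. The centering term is a log-partition function, which implementations estimate from a small group of responses. A\*PO and OAPL compute it at a separate temperature (Brantley et al., 2025; Ritter et al., 2026). Kimi K1.5 uses the group mean (Kimi Team, 2025).

The choice of baseline changes the policy being fitted. Xu et al. (2026) show that the mean baseline adds a χ² penalty. Anonymous (2026) extends this to exact soft baselines with $b\ge\beta$. The induced coefficient rises continuously from zero at $b=\beta$ to its maximum at $b=\infty$, and it stays below $1/4$. Sampled baselines behave differently, since Sakhi et al. (2026) show that they make the coefficient negative at $b=\beta$. These results leave open where the spectrum starts for the loss used in practice, what the global optimum is below that point, and how large the coefficient can be at given temperatures.

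We address these three questions. Theorem 1 gives the spectrum for every group size and describes its breakdown below a critical temperature. Theorem 2, our main result, locates that temperature through two scalar equations. For example, take $n=4$ and $\beta=10^{-3}$, the MATH configuration of Anonymous (2026). The critical temperatures then fill an interval with endpoints approximately $1.159\beta$ and $5.77\beta$. Below this interval the coefficient is negative for every prompt with nonconstant rewards, and above it the coefficient is positive for every such prompt. Theorem 3 gives the optimal ceilings and shows that two-valued rewards are extremal.

## 2 Background and related work

We first define the sampled loss and then state what is known about its regularization.

### 2.1 Regression with a sampled baseline

Fix a prompt, a finite response space, a full-support rollout policy $\mu$, a nonconstant real reward $r$, and $\beta>0$. Write $w=\pi/\mu$ for a policy $\pi$. Unmarked expectations are under $\mu$ or its products.

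**Group loss.** For independent $Y_1,\dots,Y_n\sim\mu$, set

$$\widehat V_b=b\log\Big(\frac1n\sum_{i=1}^n e^{r(Y_i)/b}\Big),\qquad L_{n,b}(\pi)=\mathbb E\,\frac1{2n}\sum_{i=1}^n\big(\beta\log w(Y_i)-r(Y_i)+\widehat V_b\big)^2 .$$

At $b=\infty$, the baseline is the group mean. Conditioning on one response gives

$$L_{n,b}(\pi)=\tfrac12\mathbb E(\beta\log w-A_b)^2+\text{const},\qquad A_b(y)=r(y)-\mathbb E[\widehat V_b\mid Y_1=y].\tag{1}$$

The effective reward $A_b$ is a strictly increasing, 1-Lipschitz function of $r$. We write $n=\infty$ for the exact baseline. In that case $A_b=r-b\log\mathbb Ee^{r/b}$ and $A_\infty=r-\mathbb Er$.

**Mixed objective.** For a reward function $f$, define

$$J^f_{\beta,\xi}(\pi)=\mathbb E_\pi f-\beta\,\mathrm{KL}(\pi\|\mu)-\tfrac\xi2\,\mathbb E(w-1)^2 .$$

### 2.2 Implicit regularization and relation to earlier results

**Exact baselines.** Mixed KL–χ² regularization appears in χPO (Huang et al., 2025). Xu et al. (2026) derive it for $n=b=\infty$. The closest result to ours is Proposition 1 of Anonymous (2026), which covers $n=\infty$ and $b\ge\beta$. Their Proposition 2 bounds the coefficient by half the reward standard deviation and shows that it is strictly below $1/4$ for rewards in $[0,1]$. They approach that constant by taking $b=\infty$ and $\beta\downarrow0$.

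**Sampled baselines.** The reduction (1) appears in Sakhi et al. (2026) and in Appendix C.1 of Anonymous (2026). Sakhi et al. describe stationary policies through the Lambert function and relate the sign of the coefficient to

$$Z_b=\mathbb Ee^{A_b/\beta}.$$

They prove $Z_\beta<1$ for finite groups and argue that taking $b\gg\beta$ moves the target toward the positive regime. We know of no earlier sharp bounds on the temperature at which the sign changes.

**Tools.** The expectation of $A_b/b$ under a second policy is an InfoNCE objective. We use the standard fact that the density ratio is its optimal critic (van den Oord et al., 2018; Poole et al., 2019; Ryu et al., 2025). Our two-point reductions use the classical supporting-line method for moment problems (Karlin & Studden, 1966).

## 3 The regularization spectrum for finite groups

We describe the spectrum, locate its starting point, and then bound its height. Appendix A contains the proofs.

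**Theorem 1 (Spectrum at every group size).** *Let $2\le n\le\infty$. There is a unique $b^*>0$ with $Z_{b^*}=1$. It lies in $[\beta,\infty)$ and equals $\beta$ exactly when $n=\infty$.*

*(a) For $b\in[b^*,\infty]$, a unique pair $\xi_b\ge0$, $w_b>0$ solves*

$$\beta\log w+\xi w=A_b,\qquad \mathbb Ew=1.\tag{2}$$

*The policy $\mu w_b$ is the unique minimizer of $L_{n,b}$ and the unique maximizer of $J^{A_b}_{\beta,\xi_b}$. The map $b\mapsto\xi_b$ is a continuous increasing bijection from $[b^*,\infty]$ onto $[0,\xi_\infty]$.*

*(b) For $0<b<b^*$, every minimizer $\pi$ solves (2) with some $\xi<0$. Hold $n,\beta,b$ and the law of $r$ fixed, and let $\min_y\mu(y)\to0$. Then each minimizer has a response $y^*$ such that*

$$\mu(y^*)\to0,\qquad \pi(y^*)\to1-Z_b>0,\qquad \max_{y\ne y^*}\big|w(y)-e^{A_b(y)/\beta}\big|\to0 .$$

*In particular, $\pi$ eventually maximizes no objective $J^f_{\beta',\xi'}$ with $\beta'>0$, $\xi'\ge0$ and $f$ a function of $r$.*

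For $n=\infty$, the rewards $A_b$ and $r$ differ by a constant, so part (a) contains Proposition 1 of Anonymous (2026). Part (b) shows that the range in (a) cannot be enlarged.

The critical temperature depends on the reward law, while one value of $b$ serves all prompts. We therefore need its range over reward laws. For finite $n$, put

$$v_b(x)=b\log\frac{e^{x/b}+n-1}{n},\qquad g_b(x)=e^{(x-v_b(x))/\beta}-1-\frac{(n-1)v_b(x)}\beta,\qquad \kappa_n=(n-1)\log\frac n{n-1}.$$

**Theorem 2 (Range of the critical temperature).** *Let $2\le n<\infty$. The equations $g_b(-1)=0$ and $g_b(1)=0$ have unique positive solutions $b_-$ and $b_+$, respectively, and*

$$\beta<\beta/\kappa_n<b_-<\frac{n\beta}{n-1}<b_+ .$$

*Let $\mathcal B$ be the set of critical temperatures of all nonconstant rewards in $[0,1]$, over all finite response spaces and rollout policies. For every $\beta>0$,*

$$(b_-,b_+)\ \subseteq\ \mathcal B\ \subseteq\ \big(b_-,\ \beta+3(b_+-\beta)\big).$$

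*If $\beta\le1/(112+7\log n)$, then*

$$\mathcal B=(b_-,b_+).$$

*Binary rewards attain every point of $(b_-,b_+)$. For fixed $n$, as $\beta\downarrow0$,*

$$\frac{b_-}\beta=\frac1{\kappa_n}+o(1),\qquad \frac{b_+}\beta=\frac{\log((n-1)/\beta)}{\log n}+o(1).$$

Thus, at a fixed group size, no constant ratio $b/\beta$ keeps the coefficient nonnegative for all prompts as $\beta\downarrow0$. With an exact baseline, the ratio one suffices.

The next result concerns the height of the spectrum. For $p\in(0,1]$, let

$$I_n(p)=\mathbb E\log\frac n{1+\mathrm{Bin}(n-1,p)},\qquad I_\infty(p)=\log\frac1p .$$

For $p\in(0,1)$, let $\xi^{\rm bin}_b(p)$ be the exact-baseline coefficient of a binary reward with pass rate $p$.

**Theorem 3 (Optimal ceilings).** *Let $2\le n\le\infty$ and $b\ge b^*$.*

*(a) For finite $b$ and rewards of any scale,*

$$\xi_b\le\Xi_n:=\sup_{0<p\le1}p\Big(bI_n(p)-\beta\log\frac1p\Big)\le\Xi_\infty=\frac{b-\beta}e .$$

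*Whenever $\Xi_n>0$, it is the supremum of $\xi_b$ over real reward laws at the given $n,\beta,b$.*

*(b) For rewards in $[0,1]$ and $b\le\infty$,*

$$\xi_b\le\max_{0<p<1}\xi_b^{\rm bin}(p)<\tfrac14 .$$

*For $n=\infty$, the first bound is attained at every pair of temperatures $b\ge\beta$.*

For example, $\beta=10^{-3}$ and $b=0.5$ give $\xi_b<0.184$ for every group size and reward scale. Theorem 3 replaces the universal constant of Anonymous (2026). Their variance-dependent bound can still be smaller for an individual prompt.

### 3.1 Binary verifier rewards

For binary rewards, $A_b=\text{const}+\Delta r$ with $\Delta\in(0,1]$. The policy in Theorem 1(a) therefore maximizes $J^r_{\beta/\Delta,\,\xi_b/\Delta}$, a mixed objective for the original reward. The proof of Theorem 2 shows that $b^*\to b_+$ as the pass rate tends to zero, and $b^*\to b_-$ as it tends to one.

### 3.2 From the expected loss to training

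**Remark 1 (Scope).** The theorems concern the expected group loss, minimized over all policies. They do not describe a few gradient steps on one batch. The matched-temperature runs of Anonymous (2026) lie below $b_-$ and hence in the regime of Theorem 1(b). Their runs at $b=0.5$ lie far above $b_+$, so the sign of the coefficient does not explain the failures reported there.

## 4 Conclusion and future work

Sampling the baseline moves the start of the KL–χ² spectrum from $\beta$ to a prompt-dependent critical temperature. We have determined the range of this temperature for small $\beta$, the behavior of the optimum below it, and the optimal ceilings above it. Two questions remain open. We have not proved $\sup\mathcal B=b_+$ when $\beta>1/(112+7\log n)$. We also do not know the optimal ceiling when the group size is finite and the rewards are confined to $[0,1]$, although both bounds of Theorem 3 apply there.

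## A Proofs for the finite-group spectrum

Write $N=n-1$ and $\varphi(u)=u\log u$. We use two facts about finite $b$.

First, the numbers $e^{(r(Y_i)-\widehat V_b)/b}$ average to one in every group. As in Sakhi et al. (2026), conditional Jensen gives

$$\mathbb Ee^{A_b/b}\le1,\tag{3}$$

with equality exactly when $n=\infty$.

Second, let $W>0$ be a function of the response with $\mathbb EW=1$. Put $W_i=W(Y_i)$ and $\overline W=\frac1n\sum_iW_i$. Symmetry and the log-sum inequality within each group give

$$\frac{\mathbb E[WA_b]}b=\mathbb E\,\frac1n\sum_iW_i\frac{r(Y_i)-\widehat V_b}b\le\mathbb E\,\frac1n\sum_iW_i\log\frac{W_i}{\overline W}=\mathbb E\varphi(W)-\mathbb E\varphi(\overline W).\tag{4}$$

For $n=\infty$, the resulting bound holds with $\overline W=1$ by the Gibbs variational principle.

### A.1 Spectrum at every group size

*Proof of Theorem 1.* The soft mean of a nonconstant law decreases strictly and continuously in $b\in(0,\infty]$. Given $Y_1$, a group has nonconstant rewards with positive probability. Hence each $A_b(y)$, and therefore $Z_b$, is continuous and strictly increasing in $b$.

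By (3), $Z_\beta\le1$, with equality exactly when $n=\infty$. Since $A_\infty$ is centered and nonconstant, $Z_\infty>1$. This proves the claims about $b^*$.

**Part (a).** We follow Xu et al. (2026) and Anonymous (2026). For $\xi\ge0$, the first equation in (2) has a unique positive solution at each response. Let $M(\xi,b)$ be its mean. This function is continuous, strictly increasing in $b$, and strictly decreasing in $\xi$ from $M(0,b)=Z_b$ to zero. The existence, uniqueness, continuity and monotonicity of $\xi_b$ follow.

Expanding (1) around $\pi_b=\mu w_b$ gives

$$L_{n,b}(\pi)-L_{n,b}(\pi_b)=\tfrac{\beta^2}2\mathbb E\log^2(w/w_b)+\beta\xi_b\,\mathrm{KL}(\pi_b\|\pi),$$

so $\pi_b$ is the unique minimizer. By (2), all partial derivatives of the strictly concave function $J^{A_b}_{\beta,\xi_b}$ agree at $\pi_b$. Hence $\pi_b$ is its unique maximizer.

**Part (b).** The loss diverges at the boundary of the simplex, so minimizers exist and are interior. The Lagrange condition is (2) with a real $\xi$. If $\xi\ge0$, then $w\le e^{A_b/\beta}$ and $1\le Z_b$, which is false. Thus $\xi<0$ and

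$$w=e^{A_b/\beta}e^{|\xi|w/\beta}.\tag{5}$$

Let $\varepsilon=\min_y\mu(y)$ and $C=\max_y|A_b(y)|$. The constant $C$ stays fixed in the limit. Compare $\pi$ with the policy obtained from $\mu e^{A_b/\beta}$ by adding mass $1-Z_b$ at a response of rollout probability $\varepsilon$. That policy has only one nonzero residual, so

$$\xi^2\le\xi^2\mathbb Ew^2=\mathbb E(\beta\log w-A_b)^2\le\varepsilon\big(\beta\log(1/\varepsilon)+C\big)^2\to0 .$$

The loss is separable, and its second derivative in $\pi(y)$ has the sign of $\beta-|\xi|w(y)$. At most one of these derivatives is negative, since otherwise a transfer of mass between two responses would lower the loss. Let $y^*$ maximize $w$. For $y\ne y^*$, we have $|\xi|w(y)\le\beta$, so (5) gives $w(y)\le e^{1+C/\beta}$. A second use of (5) shows that $w(y)-e^{A_b(y)/\beta}\to0$ uniformly over these responses. Normalization then gives

$$\mu(y^*)\big(w(y^*)-e^{A_b(y^*)/\beta}\big)\to1-Z_b .$$

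If $\mu(y^*)$ stayed bounded below along a subsequence, $w(y^*)$ would stay bounded, and (5) would make this limit zero. Hence $\mu(y^*)\to0$ and $\pi(y^*)\to1-Z_b$.

Finally, the maximizer of any $J^f_{\beta',\xi'}$ in the statement has a ratio that depends only on $r$. This ratio is at most the reciprocal of the smallest atom of the reward law, whereas $w(y^*)\to\infty$. □

### A.2 The two scalar equations

Sections A.2–A.4 prove Theorem 2. Throughout them, $n$ and $b$ are finite and $r\in[0,1]$. Set

$$c=b/\beta,\qquad K=e^{1/b},\qquad a=A_b/b,\qquad \vartheta(x)=\frac{x-1}{x+N},\qquad t=\vartheta(K),\qquad t_-=\vartheta(1/K).$$

Then $Z_b=\mathbb Ee^{ca}$. The map $\vartheta$ sends $(0,\infty)$ increasingly onto $(-1/N,1)$, with $1+N\vartheta(x)=nx/(x+N)$ and $1-\vartheta(x)=n/(x+N)$. Consequently $g_b(1)=\gamma(t)$ and $g_b(-1)=\gamma(t_-)$, where

$$\gamma(\theta)=(1+N\theta)^c-1+cN\log(1-\theta).$$

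**Lemma 1 (Sign pattern).** *Suppose $\gamma(\theta_0)=0$ for some nonzero $\theta_0\in(-1/N,1)$. Then $c>1$, and $(c-1)N-1$ has the sign of $\theta_0$. Apart from its zero at the origin, $\gamma$ is positive on $[-1/N,\theta_0)$ and negative on $(\theta_0,1)$.*

*Proof.* The derivative $\gamma'$ has the sign of $j(\theta)=(c-1)\log(1+N\theta)+\log(1-\theta)$. We have $j(0)=0$, and Rolle's theorem gives a second zero strictly between $0$ and $\theta_0$. If $c\le1$, then $j$ is strictly decreasing, which is impossible. So $c>1$ and $j$ is strictly concave. It is positive between its two zeros and negative outside them. The claims follow from $\gamma(0)=\gamma(\theta_0)=0$ and $j'(0)=(c-1)N-1$. □

**Existence and order.** For $x=\pm1$, the value $v_b(x)$ decreases strictly in $b$ from $\max(x,0)$ to $x/n$. Thus $g_b(x)$ increases strictly from a negative limit to $e^u-1-u>0$, where $u=Nx/(n\beta)$. This gives the unique roots $b_\pm$.

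Lemma 1 gives $b_-<n\beta/N<b_+$. At $b=b_-$, it also gives $0<\gamma(-1/N)=c\kappa_n-1$. Clearly $\kappa_n<1$.

**Attainment.** For a binary reward with pass rate $p$ and fixed $b$, expanding the binomial probabilities gives

$$Z_b=1+p\,g_b(1)+O(p^2)\quad(p\to0),\qquad Z_b=1+(1-p)\,g_b(-1)+O((1-p)^2)\quad(p\to1).$$

Hence $b^*\to b_+$ as $p\to0$ and $b^*\to b_-$ as $p\to1$. Since $b^*$ is continuous in $p$, it takes every value in $(b_-,b_+)$.

**Asymptotics.** Let $\beta\downarrow0$. At $b=b_-$, we have $1<c<2$ and $t_-\to-1/N$. The equation $\gamma(t_-)=0$ then gives $c\kappa_n\to1$.

For fixed $b$, we have $g_b(1)\to\infty$, so $b_+\to0$. At $b=b_+$,

$$c\log(1+Nt)=\log\big(1+Nv_b(1)/\beta\big)=\log(N/\beta)+o(1),\qquad \log(1+Nt)=\log n-O(e^{-1/b}).$$

It follows that $c=O(\log(1/\beta))$, and hence $ce^{-1/b}\to0$. This proves the expansion of $b_+$.

### A.3 The lower endpoint

Take $b=b_-$. We show that $Z_b<1$ for every reward law, which gives $b^*>b_-$.

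Let $S=\sum_{i=2}^ne^{r(Y_i)/b}\le NK$. With $x=e^{r(y)/b}\in[1,K]$, we have $a(y)=\mathbb E\log\frac{nx}{x+S}$. Therefore

$$\max a-\min a\le\mathbb E\log\frac{K(1+S)}{K+S}\le\log\frac{1+NK}n=-\log(1+Nt_-).\tag{6}$$

For $\eta\in(\max a-\log n,\ \max a]$, define functions $\theta$ and $W$ of the response by

$$1+N\theta=e^{a-\eta},\qquad W=\frac{1+N\theta}{1-\theta}.$$

The mean of $W$ diverges at the left end of this interval and is below one at the right end. Choose $\eta<\max a$ with $\mathbb EW=1$. By (6), $\theta\in(t_-,1)$ at every response.

The function $\overline W$ is the density, relative to $\mu^n$, of a law whose marginals have density $(W+N)/n=1/(1-\theta)$ relative to $\mu$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Thus $\mathbb E\varphi(\overline W)\ge n\,\mathbb E\varphi((W+N)/n)$, and (4) gives

$$\mathbb E[Wa]\le\mathbb E\big[W\log W+(W+N)\log(1-\theta)\big]=\mathbb E[W(a-\eta)]+N\,\mathbb E\log(1-\theta).$$

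Hence $\eta\le N\,\mathbb E\log(1-\theta)$. Since $\theta$ is nonconstant and exceeds $t_-$, Lemma 1 gives $\mathbb E\gamma(\theta)<0$. Therefore

$$e^{-c\eta}Z_b=\mathbb E(1+N\theta)^c<1-cN\,\mathbb E\log(1-\theta)\le1-c\eta\le e^{-c\eta},$$

and $Z_b<1$. □

### A.4 The upper endpoint

Assume $c>1$ and define

$$d(\theta)=-\log(1-\theta)-\theta,\qquad P(\theta)=\frac{(1+N\theta)^c-1-cN\theta}{cN}.$$

Both functions are convex and vanish, with their first derivatives, at zero. Also $\gamma=cN(P-d)$ and $P''(\theta)=(c-1)N(1+N\theta)^{c-2}$.

**Lemma 2 (Scalar comparisons).**

*(i) If $0<\rho\le(c-1)N$ and $P(\theta_0)\ge\rho\,d(\theta_0)$ for some $\theta_0\in[-1/N,1)$, then $P\ge\rho d$ between $0$ and $\theta_0$.*

*(ii) For $s\in(0,1)$ and $u\in(-1,t]$, we have $d(su)\ge d(u)\,d(st)/d(t)$.*

*Proof.* (i) The ratio $P''/d''=(c-1)N(1+N\theta)^{c-2}(1-\theta)^2$ is decreasing if $c\le2$ and log-concave if $c>2$. The set where it is at least $\rho$ is therefore an interval containing zero. On this interval, $P-\rho d$ is convex and nonnegative. On any remaining segment up to $\theta_0$, it is concave with nonnegative endpoint values.

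(ii) For $u>0$, we have $d(u)=\sum_{k\ge2}u^k/k$. So $d(su)/d(u)$ is an average of the decreasing sequence $(s^k)_{k\ge2}$, with weights proportional to $u^k/k$. This average is at most $s^2$ and is nonincreasing in $u$. For $u<0$, the monotonicity of $d(u)/u^2=\int_0^1\sigma(1-\sigma u)^{-1}d\sigma$ gives $d(su)\ge s^2d(u)$. □

For $\theta\in(0,t]$, put $R(\theta)=P(\theta)/d(\theta)$ and $\lambda(\theta)=d(\theta t)/d(t)$. The next lemma reduces the problem over all reward laws to a condition on these two functions.

**Lemma 3 (Positivity criterion).** *Suppose that $(c-1)N\ge3$ and that each $\theta\in(0,t]$ satisfies*

$$R(\theta)\ge3,\qquad\text{or}\qquad R(\theta)\ge1\ \text{ and }\ R(\theta)\lambda(\theta)\ge\tfrac34 .$$

*Then $Z_b>1$ for every nonconstant reward in $[0,1]$.*

*Proof.* **Step 1: consequences of the hypotheses.** The inequality $\log(1+x)\ge2x/(2+x)$ for $x\ge0$ gives

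$$Nd(-1/N)=1-\kappa_n\le\frac1{2N+1}\le\frac13 .$$

Hence

$$\frac{P(-1/N)}{d(-1/N)}=\frac{1-1/c}{1-\kappa_n}\ge\frac3{(N+3)(1-\kappa_n)}>\frac73 ,$$

where for $N=1$ we use $1-\kappa_2=1-\log2<0.31$. Lemma 2(i) and the convexity of $d$ now yield

$$P(\theta)\ge\tfrac73d(\theta),\qquad d(\theta)\le|\theta|/3\qquad(-1/N\le\theta\le0).\tag{7}$$

Let $h(z)=(e^z-1)/z$. This function is increasing and convex, with $h(0)=1$, $h(1)<7/4$ and $h(3/2)<7/3$. We claim that, on $(0,t]$,

$$Re^{z\lambda}\ge h(z)\quad(0<z\le\tfrac32),\qquad Re^{3\lambda/2}\ge3.\tag{8}$$

Both bounds are immediate if $R\ge3$. Otherwise, $e^x\ge\max(1+x,ex)$ gives $Re^{z\lambda}\ge\max(1+3z/4,\,3ez/4)$. By convexity of $h$, the first term dominates $h$ on $[0,1]$ and the second dominates it on $[1,3/2]$. Finally, $9e/8>3$.

**Step 2: a lower bound on the target.** Let $X=e^{r/b}/m$ and $\theta=\vartheta(X)$, where $m>0$ is the unique scale with $\mathbb E\theta=0$. Then $\min X\le1$, so $X\le K$ and $\theta\le t$. Define

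$$z=cN\,\mathbb Ed(\theta)>0 .$$

For independent, identically distributed, finitely valued variables $U_i>-1/N$,

$$\mathbb E\log\Big(1+\sum_{i=1}^NU_i\Big)\le N\,\mathbb E\log(1+U_1).$$

To see this, use $\log(1+u)=\int_0^\infty e^{-\sigma}(1-e^{-\sigma u})\,d\sigma/\sigma$. Then apply $1-q^N\le N(1-q)$ with $q=\mathbb Ee^{-\sigma U_1}$.

Fix a response, and let primes denote independent copies. Take $U_i=(X_i'-1)/(X+N)$. Then $a=\log(1+N\theta)-\mathbb E'\log(1+\sum_iU_i)$ and $1+U_i=(1-\theta\theta_i')/(1-\theta_i')$. Since $\mathbb E\theta'=0$, we obtain

$$a\ge\log(1+N\theta)+N\,\mathbb E'd(\theta\theta')-N\,\mathbb E'd(\theta').$$

The middle term is nonnegative. For $\theta>0$, Lemma 2(ii) shows that it is at least $\lambda(\theta)z/c$. Exponentiating and using $(1+N\theta)^c=1+cN\theta+cNP(\theta)$ gives

$$e^ze^{ca}\ge1+cN\theta+cN\,d(\theta)\cdot\begin{cases}R(\theta)e^{z\lambda(\theta)},&\theta>0,\\ 7/3,&\theta\le0.\end{cases}\tag{9}$$

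**Step 3: the case $z\le3/2$.** Average (9) and use (8). The event $\theta<0$ has positive probability and $7/3>h(z)$, so

$$e^zZ_b>1+zh(z)=e^z .$$

**Step 4: the case $z>3/2$.** Replace $r$ by $\tilde r=\max(r,\tau)$, and mark the quantities of Step 2 for this reward with tildes. As $\tau$ runs from $\min r$ to $\max r$, the number $\tilde z$ varies continuously from $z$ to zero. Choose $\tau$ with $\tilde z=3/2$.

A response with $\tilde\theta>0$ does not minimize $\tilde r$, so its own reward is unchanged. The rewards of the other group members can only have increased. Hence $a\ge\tilde a$ on $\{\tilde\theta>0\}$. Applying (8) and (9) to $\tilde r$ gives

$$e^{3/2}Z_b\ge cN\,\mathbb E\big[\tilde\theta+3d(\tilde\theta);\ \tilde\theta>0\big].$$

By centering and (7),

$$\mathbb E[\tilde\theta;\ \tilde\theta>0]=\mathbb E[|\tilde\theta|;\ \tilde\theta<0]\ge3\,\mathbb E[d(\tilde\theta);\ \tilde\theta<0].$$

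Thus $e^{3/2}Z_b\ge3\tilde z=9/2>e^{3/2}$. □

**The bound for every $\beta$.** Mark quantities at $b_+$ with a plus sign, and take $b=\beta+3(b_+-\beta)$. Then $c-1=3(c_+-1)>3/N$ and $t<t_+$. The formula for $P''$ gives $P\ge3P_+$ on $(0,1)$. Lemma 1 gives $P_+\ge d$ on $(0,t_+]$. Hence $R\ge3$ on $(0,t]$, and Lemma 3 yields $b^*<b$.

**The exact bound for small $\beta$.** Let $b_0=1/(16+\log n)$ and assume $\beta\le b_0/7$. At $b=b_0$, we have $c\ge7$ and $16<-\log(1-t)<17$. The quantity $((1+Nt)^c-1)/(cN)$ increases in both $N$ and $c$ at fixed $t$, so it is at least $((1+t)^7-1)/7>18$. Thus $g_{b_0}(1)>0$ and $b_+<b_0$.

Now take $b=b_+$. Then $t>1-e^{-16}$ and $D:=d(t)=P(t)>15$. Lemma 1 gives $R\ge1$ on $(0,t]$. We check the remaining hypotheses of Lemma 3.

Let $\bar c=\max(c,2)$. For $s\in(0,1]$ and $u>0$, we have $P''(su)\ge s^{\bar c-2}P''(u)$. Integrating twice gives

$$P(\theta)\ge(\theta/t)^{\bar c}P(t)\ge\theta^{\bar c}D\qquad(0<\theta\le t).\tag{10}$$

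We also have $\bar c\le2D/3$. This is clear if $c\le3$. If $c>3$, then $P''(\theta)\ge(c-1)(1+(c-2)\theta)$ for $\theta\ge0$. Hence $D\ge(c^2-1)t^3/6$, and so $c^2\le1+6.01D\le4D^2/9$.

Set $\theta_1=1-1/(5\bar c)$. Then $\theta_1^{\bar c}\ge4/5$, and $D>15$ gives

$$d(\theta_1)\le\log(5\bar c)\le\log(10D/3)\le4D/15 .$$

In particular $\theta_1<t$, and (10) gives $R(\theta_1)\ge3$.

Next we show that $(c-1)N\ge3$. If $c\le2$, then $P''/d''\le(c-1)N$ on $[0,1)$, so $(c-1)N\ge R(\theta_1)\ge3$. If $c>2$ and $(c-1)N<3$, then $N(c-2)<2$. This would give

$$D\le\tfrac12(c-1)N(1+N)^{c-2}<\tfrac32e^2<15,$$

a contradiction.

Lemma 2(i) now gives $R\ge3$ on $(0,\theta_1]$. For $\theta\in[\theta_1,t]$, use (10), Lemma 2(ii) with $s=t$, and $d(t^2)\ge D-\log2$:

$$R(\theta)\lambda(\theta)=\frac{P(\theta)}D\cdot\frac{d(t\theta)}{d(\theta)}\ge\frac45\cdot\frac{d(t^2)}D\ge\frac45\Big(1-\frac{\log2}{15}\Big)>\frac34 .$$

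Lemma 3 gives $Z_{b_+}>1$, so $b^*<b_+$. This completes the proof of Theorem 2. □

### A.5 Optimal ceilings

**Lemma 4 (Two-point reduction).** *Let $u_0<1<u_1$ and $u^*\in[u_0,u_1]$. Let $H$ be continuous on $[u_0,u_1]$, strictly concave on $[u_0,u^*]$, and strictly convex on $[u^*,u_1]$. Suppose $\nu\ne\delta_1$ minimizes $\int H\,d\nu$ among mean-one laws on $[u_0,u_1]$. Then $u^*>u_0$, and $\nu$ is supported on exactly two points, one of which is $u_0$. The line $\ell$ that agrees with $H$ at these points satisfies $\ell\le H$ on $[u_0,u_1]$.*

*Proof.* The minimum is the value at $1$ of the convex envelope of $H$. Let $\ell$ be a supporting line of the envelope there. Then $H-\ell\ge0$, with equality on the support of $\nu$. Strict concavity excludes zeros in $(u_0,u^*)$, and strict convexity allows at most one zero in $[u^*,u_1]$. Since $\nu\ne\delta_1$, there are at least two zeros. □

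*Proof of Theorem 3.* The bounds on $\xi_b$ are immediate when $\xi_b=0$. Assume $\xi=\xi_b>0$, so that $b>\beta$.

**Part (a).** Fix $u_1>\max w_b$. For a mean-one law $\nu$ on $[0,u_1]$, let $W\sim\nu$, let $\overline W$ be the average of $n$ independent copies, and define

$$\Phi(\nu)=(b-\beta)\,\mathbb E\varphi(W)-b\,\mathbb E\varphi(\overline W)-\xi\,\mathbb EW^2 .$$

For $n=\infty$, omit the middle term here and the terms derived from it below. Multiplying (2) by $w_b$, averaging, and applying (4) shows that $\Phi\ge0$ at the law of $w_b$.

By weak compactness, $\Phi$ has a maximizer $\nu$. Differentiating along mixtures shows that $\nu$ minimizes the integral of

$$H(u)=-(b-\beta)\varphi(u)+bn\,\mathbb E\varphi\Big(\frac{u+S}n\Big)+\xi u^2$$

among mean-one laws, where $S$ is a sum of $N$ independent draws from $\nu$. For $u>0$,

$$uH''(u)=-(b-\beta)+b\,\mathbb E\frac u{u+S}+2\xi u$$

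is strictly increasing. By Lemma 4, there is $p\in(0,1]$ such that $\nu$ puts mass $p$ at $1/p$ and the rest at zero. For this law,

$$\mathbb E\varphi(W)-\mathbb E\varphi(\overline W)=I_n(p),\qquad 0\le\Phi(\nu)=bI_n(p)-\beta\log\frac1p-\frac\xi p .$$

Thus $\xi\le\Xi_n$. The first identity holds for every $p$, and $\mathbb E\varphi(\overline W)\ge0$, so $I_n(p)\le\log(1/p)$. Hence $\Xi_n\le\Xi_\infty=(b-\beta)/e$.

For sharpness, choose $p$ with $bI_n(p)>\beta\log(1/p)$. Give reward $\rho$ to a set of probability $p$ and reward zero to its complement, and let $\rho\to\infty$. Then $A_b\to bI_n(p)$ on the set and $A_b\to-\infty$ off it. So $Z_b\to pe^{bI_n(p)/\beta}>1$, and eventually $b>b^*$. The ratio $w_b$ tends to zero off the set and hence to $1/p$ on it. Equation (2) gives $\xi_b\to p(bI_n(p)-\beta\log(1/p))$.

**Part (b).** Put $T(u)=\beta\log u+\xi u$. Let $H=e^{T/b}$ if $b<\infty$, and $H=1+T$ if $b=\infty$. In the first case, $H''$ has the sign of $(\beta+\xi u)^2-\beta b$. In the second case, $H$ is strictly concave. Lemma 4 therefore applies in both cases, and $H(1)>1$.

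Consider the mean-one laws of $W>0$ under which the support of $T(W)$ has diameter at most one. They form a weakly closed family on the compact interval $T^{-1}([\xi-1,\xi+1])$. The law of $w_b$ belongs to this family, because $T(w_b)=A_b$ is 1-Lipschitz in $r$. Moreover $\mathbb EH(w_b)\le1$, by (3) or by $\mathbb EA_\infty=0$. A minimizer $\nu$ of $\mathbb EH(W)$ over the family therefore has value at most one, and so $\nu\ne\delta_1$.

Let $[u_0,u_1]$ be the convex hull of the support of $\nu$. Every mean-one law on this interval belongs to the family. By Lemma 4, $\nu$ is supported on $\{u_0,u_1\}$, and $H$ is strictly concave near $u_0$. The function $H-\ell$ vanishes at $u_0$ and is nonnegative to its right, so it is negative immediately to its left.

If $T(u_1)-T(u_0)<1$, we could move the atom at $u_0$ slightly to the left and reweight to keep mean one. The new law would remain in the family and have value below $\ell(1)=\int H\,d\nu$, a contradiction. Hence $T(u_1)-T(u_0)=1$.

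For $W\sim\nu$, the reward $r'=T(W)-T(u_0)$ is therefore binary, with some pass rate $p\in(0,1)$. Since $\mathbb EH(W)\le1$, its exact baseline is at most $-T(u_0)$. Its effective reward is thus at least $T(W)$. The mass function of Appendix A.1 for this reward then satisfies $M(\xi,b)\ge\mathbb EW=1$, which gives $\xi_b^{\rm bin}(p)\ge\xi$.

Finally, Proposition 2 of Anonymous (2026) gives $\xi_b^{\rm bin}(p)\le\sqrt{p(1-p)}/2$ and $\xi_b^{\rm bin}(p)<1/4$. The continuous function $\xi_b^{\rm bin}$ therefore attains its maximum on $(0,1)$, and this maximum is below $1/4$. For $n=\infty$, the maximizing binary reward attains the bound. □
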